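\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{Satz}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Real-analytic ISS-Lyapunov functions for semilinear impulsive systems with quasi-contractive linear part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider semilinear impulsive systems on a separable Hilbert space whose nonlinearities are Lipschitz in the state on bounded sets and whose linear part is quasi-contractive for an equivalent scalar product. We prove that every ISS-Lyapunov function which is uniformly continuous on bounded sets can be replaced by a coercive one which is real-analytic outside the origin. The rates change arbitrarily little, and the certified fixed dwell time does not change. Then we prove a converse theorem. Without impulses, input-to-state stability (ISS) is equivalent to the existence of such an analytic function. With impulses, uniform ISS over a dwell-time class, with decay in time and in the number of jumps, yields a timer-dependent analytic function for every class with strictly smaller chatter bounds, and such a function implies this stability property over its class. Networks whose subsystems have different impulse sequences are included. The assumption on the linear part is necessary, even for a twice continuously differentiable Lyapunov function.
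\end{abstract}

\section{Introduction}

Many processes with distributed parameters evolve continuously and are reset at prescribed moments. Their robustness with respect to external inputs is described by input-to-state stability (ISS), which was studied for finite-dimensional impulsive systems in \cite{HLT08}. Dashkovskiy and Mironchenko \cite{DM13} extended the Lyapunov approach to Banach spaces and to nonlinear rates, and constructed Lyapunov functions by linearization and by small-gain design.

The value of Lyapunov's method is that its inequalities can be checked without solving the equation. For this the function has to be differentiable. In finite dimensions this costs nothing, by the smooth converse theorems for differential equations \cite{Kur56,LSW96}, for ISS \cite{SW95} and for hybrid systems \cite{CTG08,CT09}.

Much less is known in infinite dimensions. The converse ISS theorems of \cite{MW18,BM26} give functions which are Lipschitz on bounded sets. Their Lie derivative, like the one in \cite{DM13}, is defined through the solutions. Time-varying Lyapunov functions for impulsive switched systems are constructed in \cite{ABT24}. For linear impulsive systems, \cite{BFP26} characterizes dwell-time stability by timer-dependent functions, which in general are non-coercive or only Lipschitz. An exponentially stable linear system has a coercive quadratic Lyapunov function exactly when its semigroup is similar to a contraction semigroup \cite{MS23}.

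The finite-dimensional proofs use mollification and partitions of unity, and neither tool carries over. There is no Lebesgue measure, and the derivative of a cut-off function along the flow contains the unbounded term $Ax$ with an uncontrolled sign.

Our aim is to obtain the smooth converse theory in separable Hilbert spaces, for nonlinearities which are only Lipschitz in the state on bounded sets. The one structural assumption, called (Q), is that $A-\omega I$ is dissipative for some $\omega$ and some equivalent scalar product.

We first show that under (Q) every ISS-Lyapunov function which is uniformly continuous on bounded sets can be made real-analytic outside the origin, with no loss in the fixed dwell-time conditions of \cite{DM13} (Theorem~\ref{th:replace} and Corollary~\ref{cor:dwell}). Analyticity at the origin cannot be required, even for polynomial vector fields in the plane \cite{AE18}.

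Next we prove a converse theorem (Theorem~\ref{th:converse}) for fixed, average, reverse and range dwell-time conditions. It assumes decay in time and in the number of jumps, and an arbitrarily small margin in the chatter bounds. It also covers networks with several impulse sequences, whose study was proposed in \cite{DM13}. No margin is needed for systems without impulses or with arbitrary impulses. Together with the necessity of (Q), this gives an exact criterion: a system without impulses has an analytic exponential ISS-Lyapunov function with positive decay rate if and only if it is ISS and satisfies (Q) (Corollary~\ref{cor:iff}).

Several classical ideas enter the proof: the regularization of Lasry and Lions \cite{LL86}, the interlacing of minima and maxima from the Kat\v etov--Tong insertion theorem \cite{Kat51,Ton52}, Kurzweil's analytic approximation \cite{Kur54} (see also \cite{AFK12}), and the use of radial functions to absorb an unbounded dissipative term \cite{CL90}. The main new step is Proposition~\ref{pr:barrier}. It encloses a Lyapunov function between explicit barriers which move with the semigroup and with its adjoint, and joins them by monotone operations only.

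Section~\ref{sec:prelim} contains the definitions, and Section~\ref{sec:approx} the approximation theorem. In Section~\ref{sec:single} we apply it to a single impulsive system, and in Section~\ref{sec:net} to interconnections. Section~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Let $X\ne\{0\}$ be a real separable Hilbert space and $U$ a Banach space. Inputs are bounded, piecewise continuous, right-continuous functions $u:\R_+\to U$, with supremum norm $\|u\|$. An impulse sequence is a finite or infinite sequence $0<t_1<t_2<\dots$ without finite accumulation points, together with labels $i_k$ from a finite set $\mathcal I$. We study
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\dot x(t)=Ax(t)+f(x(t),u(t)), & t\notin\{t_1,t_2,\dots\},\\
x(t_k)=g_{i_k}(x^-(t_k),u^-(t_k)), & k\ge1.
\end{array}\right.
\end{equation}
The systems of \cite{DM13} have one jump map. Several jump maps, as in \cite{DF16}, are needed in Section~\ref{sec:net}.

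Throughout, $A$ generates a $C_0$-semigroup $S$. The maps $f,g_i:X\times U\to X$ are continuous and vanish at $(0,0)$. On each bounded subset of $X\times U$ they are bounded, and Lipschitz in the first variable uniformly in the second. Solutions are mild solutions. We denote them by $\phi(t,x,u)$, and by $\phi_c(t,x,u)$ if there are no impulses. An element $\xi\in U$ also denotes the constant input with this value.

We use the standard classes $\Kinf$ and $\KL$, and the class $\mathcal P$ of continuous positive definite functions. The open ball is $B(x,r)$. Inequalities between vectors and positive parts $\tau_+$ are taken componentwise. A function is real-analytic if it is locally the restriction of a holomorphic function on the complexified space.

Our assumption on the linear part is the following.
\begin{itemize}
\item[(Q)] There are a bounded, self-adjoint, coercive operator $P$ and $\omega\in\R$ such that $\ip{PAx}{x}\le\omega\ip{Px}{x}$ for all $x\in D(A)$.
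\end{itemize}
It holds if $A$ is a bounded perturbation of a dissipative generator. It also follows from the hypothesis of the linearization theorem in \cite{DM13}. It does not require stability of $S$.

\begin{Def}\label{def:LF}
A continuous function $V:X\to\R_+$ is an \emph{ISS-Lyapunov function} with rates $\varphi\in C(\R_+,\R)$, $\alpha\in\mathcal P$ and gain $\chi\in\Kinf$ if
\begin{equation}\label{coercive}
\psi_1(\|x\|)\le V(x)\le\psi_2(\|x\|)
\end{equation}
for some $\psi_1,\psi_2\in\Kinf$, and if $x\ne0$ and $V(x)\ge\chi(\|\xi\|)$ imply
\[
\dot V_u(x):=\limsup_{t\downarrow0}\frac{V(\phi_c(t,x,u))-V(x)}{t}\le-\varphi(V(x)),\qquad
V(g_i(x,\xi))\le\alpha(V(x))
\]
for all $i$ and all $u$ with $u(0)=\xi$. It is \emph{exponential} with coefficients $c,d$ if $\varphi(s)=cs$ and $\alpha(s)=e^{-d}s$. It is \emph{analytic} if it is real-analytic on $X\setminus\{0\}$.
\end{Def}

For continuously differentiable functions the flow inequality does not involve solutions.

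\begin{Lemm}\label{le:lie}
Let $O\subset X$ be open, $W\in C^1(O)$, $\kappa\in C(O)$ and $u(0)=\xi$. Then $\dot W_u\le\kappa$ on $O$ if and only if
\[
\ip{\nabla W(x)}{Ax+f(x,\xi)}\le\kappa(x),\qquad x\in O\cap D(A).
\]
\end{Lemm}

\begin{proof}
Fix $x\in O$ and put $w=f(x,\xi)$. Then $\phi_c(t,x,u)=S(t)x+\int_0^tS(s)w\,ds+o(t)$. For $x\in D(A)$ this gives $\dot W_u(x)=\ip{\nabla W(x)}{Ax+w}$, and necessity follows.

For $y\in D(A)$ the curve $y(t)=S(t)y+\int_0^tS(s)w\,ds$ is a classical solution of $\dot y=Ay+w$. Given $\eps>0$, the pointwise inequality yields $\frac{d}{dt}W(y(t))\le\kappa(x)+\eps$ whenever $t$ and $\|y-x\|$ are small enough. Integrate, let $y\to x$, and use that $W$ is locally Lipschitz.
\end{proof}

We describe all dwell-time conditions in one way. Let $N(t,s)$ be the number of impulses in $(s,t]$.

\begin{Def}
A \emph{dwell-time rule} $(a,b,\mu)$ consists of vectors $a_i\in\R^m$ for $i\in\mathcal I$, a vector $b\in\R^m$ and \emph{chatter bounds} $\mu\in(0,\infty)^m$. An impulse sequence \emph{obeys it on $[0,t]$} if
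\[
\sum_{t_k\in(s,s']}a_{i_k}+(s'-s)\,b\le\mu,\qquad 0\le s\le s'\le t .
\]
System \eqref{sys} is \emph{strongly uniformly ISS} under the rule if there are $\beta\in\KL$ and $\gamma\in\Kinf$ with the following property. For all $x,u,t$ and every sequence obeying the rule on $[0,t]$, the solution exists on $[0,t]$ and
\begin{equation}\label{iss}
\|\phi(t,x,u)\|\le\max\{\beta(\|x\|,t+N(t,0)),\ \gamma(\|u\|)\}.
\end{equation}
It is \emph{uniformly ISS} if this holds with $t$ in place of $t+N(t,0)$.
\end{Def}

The term ``strong'' is taken from \cite{MH20}. The two notions coincide if the rule implies $N(t,0)\le C(1+t)$.

For one jump map, $(1,-1/\theta,\mu)$ is the average dwell-time condition. For $\mu=1$ it describes the class $\mathcal S_\theta$ of sequences with gaps at least $\theta$. The rule $(-1,1/\theta,\mu)$ is the reverse condition, and $m=2$ allows both at once. The rule $(0,0,1)$ admits all sequences, and $(2,0,1)$ admits no impulses.

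\section{Approximation of Lyapunov inequalities}\label{sec:approx}

In the first three subsections $H$ is a real separable Hilbert space and $A$ generates a \emph{contraction} semigroup $S$ on $H$. We put
\[
\Delta(x):=-\ip{Ax}{x}\ge0,\qquad x\in D(A).
\]
For a locally Lipschitz map $F$, we write $\dot V_F$ for the upper Dini derivative of $V$ along $\dot x=Ax+F(x)$.

\subsection{Functions with Lipschitz gradient}

We write the Lasry--Lions regularization as a single infimum. In this form it can be transported by the flow.

\begin{Lemm}\label{le:LL}
Let $V:H\to\R$ be bounded and uniformly continuous, and let $r,\eta>0$. There is a bounded function $V_1$ with bounded Lipschitz gradient such that $|V_1-V|\le\eta$ and the following holds for each $x$.
\begin{itemize}
\item[(i)] If $V$ is constant on $B(x,r)$, then $V_1(x)=V(x)$.
\item[(ii)] If $F$ is $L$-Lipschitz and $\dot V_F\le\kappa$ on $B(x,r)$, where $\kappa\in\R$, then $(\dot V_1)_F(x)\le\kappa+4L\eta$.
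\end{itemize}
\end{Lemm}

\begin{proof}
Choose $s\in(0,r/2]$ such that $|V(x)-V(y)|\le\eta$ for $\|x-y\|\le s$. Choose $k>0$ with $\sup V-\inf V\le ks^2/36$. Define
\begin{equation}\label{LL}
V_1(x)=\inf_Y\ \big\{\mathbb EV(Y)+k\,\mathbb E\|x-Y\|^2+k\|x-\mathbb EY\|^2\big\},
\end{equation}
where $Y$ runs over the random vectors in $H$ with finitely many values. Clearly $\inf V\le V_1\le V$.

The function $V_1-2k\|\cdot\|^2$ is an infimum of affine functions, so it is concave. Adding $2k\|x\|^2$ to the cost in \eqref{LL} gives
\[
\mathbb E\big(V(Y)+k\|Y\|^2\big)+k\|2x-\mathbb EY\|^2,
\]
which is jointly convex in $x$ and the law of $Y$. So $V_1+2k\|\cdot\|^2$ is convex. A bounded function with these two properties has a Lipschitz gradient \cite{LL86}, which is then bounded.

Only those $Y$ whose cost is at most $V(x)$ matter. They satisfy $D:=(\mathbb E\|x-Y\|^2)^{1/2}\le s/6$. Let $E$ be the event $\|x-Y\|>s$, and let $\delta=\mathbb E(\|x-Y\|1_E)\le D$. Replace $Y$ by $x$ on $E$. The sum of the first two terms in \eqref{LL} decreases by at least $ks\delta/2$. The third term increases by at most $k(2D\delta+\delta^2)\le ks\delta/2$. Hence we may also assume $\|x-Y\|\le s$. This gives $V_1\ge V-\eta$, assertion (i), and $kD^2\le\eta$.

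For (ii), let $\phi_t$ be the flow of $\dot x=Ax+F(x)$. For all small $t$, uniformly in $\|y-x\|\le s$, the trajectory of $y$ stays in $B(x,r)$. Therefore $V(\phi_ty)\le V(y)+\kappa t$, and Gronwall's inequality gives
\[
\|\phi_tx-\phi_ty-S(t)(x-y)\|\le(e^{Lt}-1)\|x-y\|.
\]
Replace $(x,Y)$ by $(\phi_tx,\phi_tY)$ in \eqref{LL}. Since $S(t)$ is a linear contraction, each of the two quadratic terms increases by at most $k(e^{2Lt}-1)D^2$. Thus
\[
V_1(\phi_tx)\le V_1(x)+\kappa t+2(e^{2Lt}-1)\eta,
\]
and (ii) follows.
\end{proof}

\subsection{Construction of smooth functions via barriers}

For $x\in D(A)$ and $v\in H$ put
\[
|v|_x:=\frac1{1+\|x\|}\Big(\|v\|+\frac{|\ip{v}{Ax}|}{1+\Delta(x)}\Big).
\]

\begin{Def}
A function $\Phi:H\to\R$ is \emph{elementary} if $\sup_{x\in D(A)}|\nabla\Phi(x)|_x<\infty$ and $\Phi$ extends to an entire function on the complexification of $H$ which is bounded on bounded sets. A function on an open set is \emph{tame} if near each point it equals $G(\Phi_1,\dots,\Phi_k)$ for some elementary $\Phi_j$ and some $G\in C^\infty(\R^k)$.
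\end{Def}

For $x,y\in D(A)$, the inequalities $\Delta(x\pm y)\ge0$ give
\begin{equation}\label{form}
|\ip{y}{Ax}|\le\Delta(x)+\Delta(y)+\|Ay\|\,\|x\|.
\end{equation}
In particular $\|\cdot-y\|^2$ is elementary for $y\in D(A)$.

\begin{Prop}\label{pr:barrier}
Let $V:H\to\R$ be bounded with bounded Lipschitz gradient, let $\ell:H\to\R$ be Lipschitz, and let $\ip{\nabla V(x)}{Ax}\le\ell(x)$ on $D(A)$. For every $\eps\in(0,\frac14]$ there is a tame function $W$ on $H$ such that
\begin{align*}
|W(x)-V(x)|+\|\nabla W(x)-\nabla V(x)\|&\le4\eps(1+\|x\|)^2, && x\in H,\\
\ip{\nabla W(x)}{Ax}&\le\ell(x)+5\eps-2\eps\Delta(x), && x\in D(A).
\end{align*}
\end{Prop}

\begin{proof}
Let $L\ge1$ bound $\|\nabla V\|$ and the Lipschitz constants of $\nabla V$ and $\ell$. Put
\[
K=L^2/\eps,\qquad t_*=\eps^2/L^2,\qquad \eta=\eps^3/(16L^2).
\]

\emph{Step 1: a strict version of $V$.} By density of $D(A)$,
\begin{equation}\label{integrated}
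V(S(t)y)\le V(y)+\int_0^t\ell(S(s)y)\,ds,\qquad y\in H.
\end{equation}
The function $y\mapsto V(y)+K\|x-y\|^2$ is strongly convex with modulus $2K-L\ge K$. Let $V_K(x)$ be its minimum and $p(x)$ its minimizer. Then $2K(x-p(x))=\nabla V(p(x))$. Hence $L\|x-p(x)\|\le\eps/2$, the map $p$ is $2$-Lipschitz, and $\nabla V_K=\nabla V\circ p$. In particular $|V_K-V|\le\eps$ and $\|\nabla V_K-\nabla V\|\le\eps$.

Set $Z=V_K+\eps\|\cdot\|^2$. Its gradient is $K$-Lipschitz. Using $S(t)p(x)$ as a competitor for $V_K(S(t)x)$, we obtain from \eqref{integrated}
\begin{equation}\label{strict}
Z(S(t)x)+\eps\big(\|x\|^2-\|S(t)x\|^2\big)\le Z(x)+\int_0^t\ell(S(s)x)\,ds+\eps t .
\end{equation}
Call a vector $v$ \emph{good at} $x\in D(A)$ if
\[
\|v-\nabla Z(x)\|\le\eps\quad\mbox{and}\quad\ip{v}{Ax}\le\ell(x)+5\eps .
\]
The good vectors form a convex set, which contains $\nabla Z(x)$ by \eqref{strict}.

\emph{Step 2: moving paraboloids.} Fix $z\in H$ and $y\in D(A)$. For $0\le t\le t_*$ define
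\begin{align*}
B_t^+(x)&=V(y)+\int_0^t\ell(S(s)y)\,ds+\eps t+K\|x-S(t)y\|^2+\eps\|x\|^2,\\
B_t^-(x)&=Z(z)+\ip{\nabla Z(z)}{S(t)x-z}-K\|S(t)x-z\|^2-\int_0^t\ell(S(s)^*z)\,ds-3\eps t,
\end{align*}
and let $h_t^\pm=\pm(B_t^\pm-Z)$. By \eqref{integrated} and strong convexity,
\begin{equation}\label{gap+}
h_t^+(x)\ge\eps t+\tfrac K2\|S(t)y-p(x)\|^2 .
\end{equation}

To estimate $h_t^-$, put $r_1=(\|x\|^2-\|S(t)x\|^2)^{1/2}$ and $r_2=\|S(t)x-z\|$. Every linear contraction $C$ satisfies $\|v-C^*Cv\|^2\le\|v\|^2-\|Cv\|^2$. Taking $C=S(t-s)$ and $v=S(s)x$, we find
\[
\|S(s)x-S(t-s)^*z\|\le r_1+r_2,\qquad 0\le s\le t .
\]
So the integrals of $\ell$ in \eqref{strict} and in $B_t^-$ differ by at most $Lt(r_1+r_2)$. By \eqref{strict} and the Lipschitz bound for $\nabla Z$,
\[
h_t^-(x)\ge\eps r_1^2+\tfrac K2r_2^2-Lt(r_1+r_2)+2\eps t .
\]
The first two terms add up to at least $\frac\eps2(r_1+r_2)^2$. For $t\le t_*$ we have $Lt(r_1+r_2)\le\frac\eps4(r_1+r_2)^2+\eps t$. Hence
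\begin{equation}\label{gap-}
h_t^-(x)\ge\eps t+\tfrac\eps4\|x-S(t)^*z\|^2 .
\end{equation}

For $x\in D(A)$, differentiation and dissipativity of $A$ give
\begin{equation}\label{transport}
\begin{aligned}
\ip{\nabla B_t^+(x)}{Ax}+\partial_tB_t^+(x)&\le\ell(S(t)y)+\eps,\\
\ip{\nabla B_t^-(x)}{Ax}-\partial_tB_t^-(x)&=\ell(S(t)^*z)+3\eps .
\end{aligned}
\end{equation}
Combining this with \eqref{gap+} and \eqref{gap-}, we get for both signs
\begin{equation}\label{both}
\ip{\nabla B_t^\pm(x)}{Ax}\le\ell(x)+3\eps+2L\sqrt{h_t^\pm(x)/\eps}-\partial_th_t^\pm(x).
\end{equation}
Moreover, $h_t^\pm$ is nonnegative on all of $H$ and has a $4K$-Lipschitz gradient. Therefore
\begin{equation}\label{grad}
\|\nabla h_t^\pm\|^2\le8Kh_t^\pm .
\end{equation}

\emph{Step 3: barriers.} For $M\ge1/\eta$ let
\[
\Phi^\pm=\int_0^{t_*}e^{\mp MB_t^\pm}dt,\qquad B^\pm=\mp\frac1M\log\Phi^\pm .
\]
Both $\Phi^\pm$ are elementary. They are entire and bounded on bounded sets, and their integrands are bounded on $H$. The required gradient bound for $\Phi^+$ follows from \eqref{form}. For $\Phi^-$, the gradient grows at most linearly, and by \eqref{transport}
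\[
\ip{\nabla\Phi^-(x)}{Ax}=\Big[e^{MB_t^-(x)}\Big]_0^{t_*}+M\int_0^{t_*}\big(\ell(S(t)^*z)+3\eps\big)e^{MB_t^-(x)}dt
\]
is bounded. Thus $B^\pm$ are tame. Since $t_*\le1$,
\[
h^\pm:=\pm(B^\pm-Z)=-\frac1M\log\int_0^{t_*}e^{-Mh_t^\pm}dt\ge0 .
\]

We claim that
\begin{equation}\label{good}
x\in D(A),\quad h^\pm(x)\le\eta\qquad\Longrightarrow\qquad\nabla B^\pm(x)\mbox{ is good at }x .
\end{equation}
Drop the sign and the argument $x$. Then $\nabla B=\int\nabla B_t\,d\nu$ for the probability measure $d\nu=e^{M(h-h_t)}dt$ on $[0,t_*]$. Since $se^{-Ms}\le1/M$ for all real $s$, and $h_{t_*}\ge\eps t_*\ge\eta\ge h$, we have
\[
\int h_t\,d\nu\le h+\frac1M\le2\eta,\qquad
-\int\partial_th_t\,d\nu=\frac1M\Big[e^{M(h-h_t)}\Big]_0^{t_*}\le\eta .
\]
By Jensen's inequality, \eqref{grad} gives $\|\nabla B-\nabla Z\|\le\sqrt{16K\eta}=\eps$, and \eqref{both} gives
\[
\ip{\nabla B}{Ax}\le\ell(x)+3\eps+2L\sqrt{2\eta/\eps}+\eta\le\ell(x)+5\eps .
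\]
This proves \eqref{good}.

We have $h_0^-(z)=0$, and $h_0^+(z)$ is arbitrarily small if $y\in D(A)$ is close to $p(z)$. As $M\to\infty$, the value $h^\pm(z)$ tends to $\min_th_t^\pm(z)$. So for each $z$ we can choose $y$ and $M$ with $B^+(z)-B^-(z)<\eta/4$. By the Lindel\"of property there is a sequence of pairs $B_n^-\le Z\le B_n^+$, all satisfying \eqref{good}, such that the open sets
\[
O_n=\{B_n^+-B_n^-<\eta/4\},\qquad n\ge1,
\]
cover $H$.

\emph{Step 4: interlacing.} Let $\delta_n=2^{-n}\eta/4$. Choose a smooth, even, convex function $\vartheta_n$ with $\vartheta_n(s)=|s|$ for $|s|\ge\delta_n$, and put
\[
s\vee_ns'=\tfrac12\big(s+s'+\vartheta_n(s-s')\big),\qquad
s\wedge_ns'=\tfrac12\big(s+s'-\vartheta_n(s-s')\big).
\]
Then $\max\le\vee_n\le\max+\delta_n/2$ and $\min-\delta_n/2\le\wedge_n\le\min$. Both operations are exact if $|s-s'|\ge\delta_n$. Their partial derivatives are nonnegative and add up to one. For a function $w$ define
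\[
C_nw=\Big(B_n^+-\frac\eta4\Big)\wedge_n\Big(\Big(B_n^-+\frac\eta4\Big)\vee_nw\Big).
\]

Suppose that $w\in C^1(H)$ has a good gradient at every point of $D(A)$, and that $|w-Z|\le c$ with $\eta/4\le c\le\eta/2-\delta_n$. Since $B_n^-\le Z\le B_n^+$, we get $|C_nw-Z|\le c+\delta_n/2$. The gradient of $C_nw$ is a convex combination of $\nabla w$, $\nabla B_n^-$ and $\nabla B_n^+$.
\begin{itemize}
\item If $\nabla B_n^-$ has nonzero weight, then $B_n^-+\eta/4>w-\delta_n$, so $Z-B_n^-<\eta$.
\item If $\nabla B_n^+$ has nonzero weight, then $B_n^+-\eta/4<Z+c+3\delta_n/2$, so $B_n^+-Z<\eta$.
\end{itemize}
By \eqref{good}, the gradient of $C_nw$ is good.

By induction, $w_N=C_1C_2\cdots C_NZ$ has a good gradient and satisfies $|w_N-Z|\le\eta/2$. On $O_n$ we have $C_nw=B_n^+-\eta/4$ for every $w$. Hence, for all $N\ge n$,
\[
w_N=C_1\cdots C_{n-1}(B_n^+-\eta/4)\qquad\mbox{on }O_n .
\]
So the sequence $w_N$ is locally eventually constant, and its limit $w_\infty$ is tame. The function $W=w_\infty+\eps\|\cdot\|^2$ satisfies both estimates on $D(A)$. The first one extends to $H$ by continuity.
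\end{proof}

\subsection{From tame to analytic functions}

\begin{Lemm}\label{le:analytic}
Let $W$ be tame on an open set $O\subset H$. There is a real-analytic $\widetilde W$ on $O$ such that
\[
|\widetilde W(x)-W(x)|+|\nabla\widetilde W(x)-\nabla W(x)|_x\le1,\qquad x\in O\cap D(A).
\]
\end{Lemm}

\begin{proof}
For $\Phi\in C^1(H)$ put $\|\Phi\|_*=\sup|\Phi|+\sup_{x\in D(A)}|\nabla\Phi(x)|_x$. This quantity is submultiplicative.

Cover $O$ by balls $B(x_n,r_n)$, $n\ge1$, with $x_n\in D(A)$, such that $B(x_n,2r_n)\subset O$ and $W=G_n\circ\mathbf\Phi_n$ on $B(x_n,2r_n)$. Here $\mathbf\Phi_n$ is a finite vector of elementary functions, and $G_n$ is smooth with compact support. Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Put
\[
d_n(x)=\|x-x_n\|^2/r_n^2,\qquad \pi_n=\zeta(d_n)\prod_{j<n}\big(1-\zeta(d_j)\big).
\]
The $\pi_n$ form a locally finite partition of unity on $O$. Each $\pi_n$ is supported in $B(x_n,2r_n)$, and $\|\pi_n\|_*<\infty$.

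Convolving $G_n$ with a narrow Gaussian and composing with $\mathbf\Phi_n$, we obtain an entire function $R_n$, bounded on bounded sets, such that
\[
\|R_n\|_*<\infty,\qquad\|\pi_n\|_*\,\|R_n-G_n\circ\mathbf\Phi_n\|_*\le2^{-n-1}.
\]

Let $\zeta_k(w)=\sqrt{k/\pi}\int\zeta(s)e^{-k(w-s)^2}ds$. As $k\to\infty$, these entire functions and their first derivatives converge uniformly on $\R$ to $\zeta$ and $\zeta'$. Both $|\zeta_k(w)|$ and $|1-\zeta_k(w)|$ are at most $e^{k(\operatorname{Im}w)^2}$, and
\[
|1-\zeta_k(w)|\le e^{k(\operatorname{Im}w)^2-k}\qquad\mbox{if }\operatorname{Re}w\le1 .
\]
Put $c_j=2^{-j-2}r_j^4(1+\|x_j\|)^{-2}$. For the holomorphic extensions of the $d_j$,
\[
\operatorname{Re}d_j(x+iy)\le d_j(x),\qquad
\sum_jc_j\big(\operatorname{Im}d_j(x+iy)\big)^2\le(1+\|x\|)^2\|y\|^2 .
\]
Define the entire functions
\[
\tilde\pi_n=\zeta_{k_nc_n}(d_n)\prod_{j<n}\big(1-\zeta_{k_nc_j}(d_j)\big).
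\]
For $j<n$ we then have $|\tilde\pi_n|\le e^{-k_nc_j/2}$ on the bounded open set
\[
\Omega_j=\{x+iy:\ x\in B(x_j,r_j),\ (1+\|x\|)^2\|y\|^2<c_j/2\}.
\]
Choose $k_n$ so large that $|\tilde\pi_nR_n|\le2^{-n}$ on $\Omega_1\cup\dots\cup\Omega_{n-1}$ and $\|\tilde\pi_n-\pi_n\|_*\|R_n\|_*\le2^{-n-1}$.

The series $\widetilde W=\sum\tilde\pi_nR_n$ converges uniformly on every $\Omega_j$. So it is holomorphic there and can be differentiated termwise. On $O$,
\[
\widetilde W-W=\sum(\tilde\pi_n-\pi_n)R_n+\sum\pi_n(R_n-G_n\circ\mathbf\Phi_n),
\]
which gives the estimate.
\end{proof}

\subsection{The approximation theorem}

We return to system \eqref{sys} and allow the functions to depend on timers. Let $J_0,J\subset\R^m$ be bounded open boxes with $\overline{J_0}\subset J$, and let $\mathcal V\subset\R^m$ be finite and nonempty. The case $m=0$ means that there is no timer. For $v\in\mathcal V$ we write
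\[
\dot V_{\xi,v}(x,\tau)=\limsup_{t\downarrow0}\frac{V(\phi_c(t,x,\xi),\tau+tv)-V(x,\tau)}{t}.
\]

\begin{Satz}\label{th:approx}
Assume (Q). Let $V:X\times J\to\R_+$ be uniformly continuous on bounded sets and satisfy \eqref{coercive} uniformly in $\tau$. Let $\varphi$ be continuous, let $\chi\in\Kinf$, and suppose that for $x\ne0$ and $v\in\mathcal V$
\[
V\ge\chi(\|\xi\|)\quad\Longrightarrow\quad\dot V_{\xi,v}\le-\varphi(V).
\]
Then for every continuous $\sigma:(0,\infty)\to(0,\infty)$ there is a real-analytic function $W$ on $(X\setminus\{0\})\times J_0$ such that $|W-V|\le\sigma(V)$ and, for $v\in\mathcal V$,
\[
V>2\chi(\|\xi\|)\quad\Longrightarrow\quad\dot W_{\xi,v}\le-\varphi(V)+\sigma(V).
\]
\end{Satz}

\begin{proof}
Pass to the scalar product $\ip{P\,\cdot}{\cdot}$, and replace $A$ and $f$ by $A-\omega I$ and $f+\omega x$. The solutions do not change, and $S$ becomes a contraction semigroup. Let $H=X\times\R^m$ and $z=(x,\tau)$, and extend the generator by $Az=(Ax,0)$.

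\emph{Step 1: one layer.} Let $I=(p,q)$ with $0<p<q$, let $I'\subset I$ be a compact interval, and put $\kappa=\max_{[p,q]}(-\varphi)$. Let $\mathcal F$ be the family of the maps $F(z)=(f(x,\xi),v)$ with $\chi(\|\xi\|)\le p$ and $v\in\mathcal V$. Let $E=\{z:\tau\in J_0,\ V(z)\in I'\}$. We claim that for each $\eta>0$ there are a tame $W_I$ and $\delta>0$ such that
\begin{equation}\label{layer}
\begin{aligned}
|W_I(z)-V(z)|&\le2\eta &&\mbox{if }\tau\in J_0,\ V(z)\in I,\\
\ip{\nabla W_I(z)}{Az+F(z)}&\le\kappa+2\eta-\delta\Delta(z) &&\mbox{if }z\in E\cap D(A),\ F\in\mathcal F .
\end{aligned}
\end{equation}

Choose $r>0$ such that the $3r$-neighbourhood of $J_0$ lies in a compact box $J_1\subset J$, and $V\in I$ on the $3r$-neighbourhood of $E$. Define $\overline V$ on $H$ by projecting $\tau$ onto $J_1$ and the value of $V$ onto $[p,q]$. This function is bounded and uniformly continuous, and it is constant for large $\|x\|$. For $\tau$ in the interior of $J_1$, its Dini derivative along each $F\in\mathcal F$ is at most $\kappa_+$. It is at most $\kappa$ if in addition $V\in I$.

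The maps in $\mathcal F$ are uniformly bounded and uniformly Lipschitz where $\|x\|$ is bounded. So Lemmas~\ref{le:LL} and \ref{le:lie} give a bounded $V_1$ with bounded Lipschitz gradient, constant for large $\|x\|$, such that $|V_1-\overline V|\le\eta$ and, for $z\in D(A)$ and $F\in\mathcal F$,
\[
\ip{\nabla V_1(z)}{Az+F(z)}\le
\begin{cases}
\kappa+\eta,&\operatorname{dist}(z,E)<2r,\\
\kappa_++\eta,&\operatorname{dist}(\tau,J_0)<2r.
\end{cases}
\]
Multiply $V_1$ by a smooth function of $\tau$ with values in $[0,1]$, equal to $1$ on the $r$-neighbourhood of $J_0$ and supported in the $2r$-neighbourhood. Call the product $V_2$. As $Az$ has no $\tau$-component, $\ip{\nabla V_2(z)}{Az}$ is bounded above on $D(A)$. Hence, for large $C$, it is bounded above by the Lipschitz function
\[
\ell(z)=\kappa+\eta-\sup_{F\in\mathcal F}\ip{\nabla V_1(z)}{F(z)}+C\operatorname{dist}(z,E).
\]
Apply Proposition~\ref{pr:barrier} to $V_2$ and $\ell$. The sets in \eqref{layer} are bounded, and $V_2=V_1$ near them. So a small $\eps$ gives \eqref{layer} with $\delta=2\eps$.

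\emph{Step 2: joining the layers.} Take a locally finite cover of $(0,\infty)$ by intervals $I_j=(p_j,q_j)$, $j\ge1$, with $0<p_j<q_j\le2p_j$. Choose them so short that the oscillation of $\varphi$ on $\overline{I_j}$ is at most $\frac14\min_{\overline{I_j}}\sigma$. Let $(\zeta_j)$ be a smooth partition of unity with $\operatorname{supp}\zeta_j$ in the interior of a compact interval $I_j'\subset I_j$. Put $\Theta_j(s)=\int_0^s\zeta_j$, so that $\sum_j\Theta_j(s)=s$.

Let $W_j,\kappa_j,\eta_j,\delta_j$ come from Step~1, with $2\eta_j<\operatorname{dist}(\operatorname{supp}\zeta_j,\partial I_j')$. On $O=(X\setminus\{0\})\times J_0$ define $w_j=\Theta_j(W_j)$ where $V\in I_j$, and $w_j=\Theta_j(V)$ elsewhere. Where $V\notin I_j'$, the function $w_j$ equals $\Theta_j(V)$ and is locally constant. Hence $W^0=\sum_jw_j$ is tame.

If $V>2\chi(\|\xi\|)$ and $V\in I_j'$, then $\chi(\|\xi\|)\le p_j$. So for $z\in D(A)$ with $V>2\chi(\|\xi\|)$, and $F=(f(\cdot,\xi),v)$,
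\[
\ip{\nabla W^0}{Az+F}\le\sum_{j:\,V\in I_j'}\zeta_j(W_j)\,(\kappa_j+2\eta_j-\delta_j\Delta).
\]
We have $\sum\zeta_j(V)=1$ and $\sum\zeta_j(V)\kappa_j\le-\varphi(V)+\sigma(V)/4$. Choose each $\eta_j$ so small that, where $V\in I_j$, the three errors
\[
|\Theta_j(W_j)-\Theta_j(V)|,\qquad|\zeta_j(W_j)-\zeta_j(V)|,\qquad|\zeta_j(W_j)(\kappa_j+2\eta_j)-\zeta_j(V)\kappa_j|
\]
are at most $2^{-j-2}\min\{1,\sigma(V)\}$. Then
\begin{equation}\label{W0}
|W^0-V|\le\tfrac12\sigma(V),\qquad
\ip{\nabla W^0}{Az+F}\le-\varphi(V)+\tfrac12\sigma(V)-\delta(V)\Delta,
\end{equation}
where $\delta(s)=\frac12\min\{\delta_j:s\in I_j'\}$.

\emph{Step 3: analyticity.} Let $\varrho>0$ be real-analytic on $(0,\infty)$. The function $z\mapsto\|x\|^2$ is elementary, so $W^0/\varrho(\|x\|^2)$ is tame. Apply Lemma~\ref{le:analytic} to it and multiply the result by $\varrho(\|x\|^2)$. We obtain a real-analytic $W$ such that, on $O\cap D(A)$,
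\[
|W-W^0|+|\nabla(W-W^0)|_z\le\eps(x):=3(\varrho+|\varrho'|)(\|x\|^2).
\]
In particular
\[
|\ip{\nabla(W-W^0)}{Az+F}|\le\eps(x)(1+\|z\|)(1+\Delta+\|F\|).
\]
When $\|x\|$ ranges over a compact subset of $(0,\infty)$, the quantities $\|z\|$ and $\|F\|$ are bounded for the inputs under consideration, while $\sigma(V)$ and $\delta(V)$ are bounded away from zero. So the margins in \eqref{W0} absorb these errors if $\varrho+|\varrho'|$ lies below a suitable positive continuous function.

A positive smooth $\varrho$ with this property is obtained from a partition of unity. An analytic one then exists by Whitney's theorem \cite{Whi34}: on an open interval, a $C^1$ function can be approximated by an analytic one, together with its first derivative, within any positive continuous error. Density of $D(A)$ and Lemma~\ref{le:lie} finish the proof.
\end{proof}

\section{Analytic Lyapunov theory for an impulsive system}\label{sec:single}

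\subsection{Preservation of dwell-time conditions}

\begin{Satz}\label{th:replace}
Assume (Q). Let $V$ be an ISS-Lyapunov function with rates $\varphi,\alpha$ which is uniformly continuous on bounded sets. Let $\lambda\in\Kinf$ and a continuous $\tilde\varphi$ satisfy $\lambda(s)>s$ and $\tilde\varphi(s)<\varphi(s)$ for $s>0$. Then there is an analytic ISS-Lyapunov function $W$ with $\lambda^{-1}(V)\le W\le\lambda(V)$, whose rates are $\tilde\varphi$ and
\[
\tilde\alpha(s)=\lambda\Big(\max_{\lambda^{-1}(s)\le r\le\lambda(s)}\alpha(r)\Big).
\]
\end{Satz}

\begin{proof}
Choose a continuous $\sigma>0$ so small that $|s'-s|\le\sigma(s)$ implies $\lambda^{-1}(s)\le s'\le\lambda(s)$ and $\tilde\varphi(s')\le\varphi(s)-\sigma(s)$. Apply Theorem~\ref{th:approx} with $m=0$, and put $W(0)=0$.

If $x\ne0$ and $W(x)\ge\lambda(3\chi(\|\xi\|))$, then $V(x)>2\chi(\|\xi\|)$. By Lemma~\ref{le:lie}, $\dot W_u(x)\le-\tilde\varphi(W(x))$ for all $u$ with $u(0)=\xi$. Also $W(g_i(x,\xi))\le\lambda(\alpha(V(x)))\le\tilde\alpha(W(x))$.
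\end{proof}

The two nonlinear fixed dwell-time conditions of \cite{DM13} can be written as
\begin{equation}\label{FDT}
\int_s^{\alpha(s)}\frac{dr}{|\varphi(r)|}\le\pm\theta-\delta\quad\mbox{for all }s>0,\qquad\mbox{where }\pm\varphi\in\mathcal P\mbox{ and }\delta>0 .
\end{equation}
The upper sign is used for gaps at least $\theta$, and the lower sign for gaps at most $\theta$.

\begin{Cor}\label{cor:dwell}
Assume (Q), and let $V$ be as in Theorem~\ref{th:replace}.
\begin{itemize}
\item[(i)] If $V$ satisfies \eqref{FDT}, then some analytic ISS-Lyapunov function satisfies \eqref{FDT} with the same $\theta$ and with $\delta/2$.
\item[(ii)] If $V$ is exponential with coefficients $c,d$, then for each $\eta>0$ there is an analytic exponential ISS-Lyapunov function with coefficients $c-\eta$ and $d-\eta$.
\end{itemize}
\end{Cor}

\begin{proof}
(i) Let $\tilde\varphi=\varphi-\eta|\varphi|$, and let $\lambda$ be the time-$\eta$ map of $\dot s=\min\{|\varphi(s)|,s\}$. Then $\int_s^{\lambda(s)}dr/|\varphi(r)|\le\eta$. So the integral in \eqref{FDT} for $\tilde\varphi,\tilde\alpha$ is at most $(\pm\theta-\delta+2\eta)/(1\mp\eta)$. Take $\eta$ small.

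(ii) Take $\tilde\varphi(s)=(c-\eta)s$ and $\lambda(s)=e^{\eta/2}s$.
\end{proof}

\subsection{Converse theorem under dwell-time conditions}

Given a rule $(a,b,\mu)$, let $\mathcal V$ be the set of vectors $v$ with $v_k\in\{b_k,(b_k)_+\}$ for all $k$.

\begin{Def}
An \emph{analytic timer-dependent Lyapunov function} for the rule is a function $W:X\times J_0\to\R_+$, where $J_0\supset[0,\mu]$ is an open box, with the following properties. It is real-analytic on $(X\setminus\{0\})\times J_0$, and it satisfies \eqref{coercive} uniformly in $\tau$. For some $c>0$ and $\chi\in\Kinf$, the conditions $x\ne0$, $\tau\in J_0$ and $W(x,\tau)>\chi(\|\xi\|)$ imply
\begin{align*}
\ip{\nabla_xW}{Ax+f(x,\xi)}+v\cdot\nabla_\tau W&\le-cW &&\mbox{if }x\in D(A),\ v\in\mathcal V,\\
W\big(g_i(x,\xi),(\tau+a_i)_+\big)&\le e^{-c}W(x,\tau) &&\mbox{if }\tau+a_i\le\mu .
\end{align*}
\end{Def}

These conditions involve only the data of the system.

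\begin{Satz}\label{th:converse}
\begin{itemize}
\item[(i)] If the rule $(a,b,\mu)$ has an analytic timer-dependent Lyapunov function, then \eqref{sys} is strongly uniformly ISS under this rule.
\item[(ii)] Assume (Q). If \eqref{sys} is strongly uniformly ISS under $(a,b,\mu')$, and $0<\mu_k<\mu_k'$ for all $k$, then the rule $(a,b,\mu)$ has an analytic timer-dependent Lyapunov function.
\end{itemize}
\end{Satz}

\begin{proof}
(i) For a sequence obeying the rule define, componentwise,
\[
\tau(t)=\sup_{0\le s\le t}\Big(\sum_{t_k\in(s,t]}a_{i_k}+(t-s)b\Big)\in[0,\mu].
\]
Between impulses $\tau$ is piecewise affine with right derivative in $\mathcal V$. At an impulse it becomes $(\tau^-+a_i)_+$.

Choose $\tilde\gamma\in\Kinf$ with $\tilde\gamma\ge\chi$ such that $\psi_2(\|g_i(x,\xi)\|)\le\tilde\gamma(r)$ whenever $\psi_1(\|x\|)\le\chi(r)$ and $\|\xi\|\le r$. Let $y(t)=W(x(t),\tau(t))$. While $y>\chi(\|u\|)$, it decays at rate $c$ by Lemma~\ref{le:lie}, and it decreases by the factor $e^{-c}$ at impulses. A jump from $y\le\chi(\|u\|)$ ends at $y\le\tilde\gamma(\|u\|)$. Hence
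\[
y(t)\le\max\{e^{-c(t+N(t,0))}y(0),\ \tilde\gamma(\|u\|)\}.
\]
Bounded solutions can be continued, and \eqref{coercive} gives \eqref{iss}.

(ii) Choose $\eps>0$ such that $\bar\mu:=\mu+3\eps(1,\dots,1)$ is below $\mu'$ in every component, strictly.

\emph{Step 1: paths.} A \emph{move} is of one of two kinds. A flow for a time $t$ with constant input $\xi$ has length $t$ and increment $tb$. A jump $x\mapsto g_i(x,\xi)$ has length $1$ and increment $a_i$. A \emph{path} $w$ is a finite list of moves. Let $|w|$ be its total length, $\|w\|$ the largest norm of its inputs, and $w(x)$ its endpoint when started at $x$. The empty path has $|w|=\|w\|=0$.

Call $w$ \emph{admissible from} $\tau\in[0,\bar\mu]$ if the timer stays in $[0,\bar\mu]$ when it starts at $\tau$ and each move updates it by $\tau\mapsto(\tau+\mbox{increment})_+$. Decreasing $\tau$ preserves admissibility.

During a flow each component of the timer is monotone. So the total increment over any portion of an admissible path is at most $\bar\mu$. Insert before each jump a short flow with the input of that jump. This produces a solution of \eqref{sys} whose impulse sequence obeys $(a,b,\mu')$. These solutions are uniformly bounded by \eqref{iss}. Letting the inserted times tend to zero, we see that $w(x)$ is defined and
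\begin{equation}\label{paths}
\|w(x)\|\le\max\{\beta(\|x\|,|w|),\ \gamma(\|w\|)\}.
\end{equation}
The same holds for initial portions of $w$. By Gronwall's inequality, the maps $x\mapsto w(x)$ are uniformly Lipschitz as long as $\|x\|$, $|w|$ and $\|w\|$ stay bounded.

\emph{Step 2: a weight.} There is $\rho\in\Kinf$ such that
\begin{equation}\label{rho}
0<s\le\min\{r/2,\beta(r,l)\}\quad\Longrightarrow\quad e^l\rho(s)\le\rho(r).
\end{equation}
To see this, take a continuous increasing $\Lambda\ge1$ with $\beta(R,\Lambda(R))<1/R$ for $R\ge1$, and put
\[
\log\rho(r)=\int_1^r2\Lambda\big(2\max\{s,1/s\}\big)\,\frac{ds}s .
\]
For $r,s,l$ as in \eqref{rho}, let $R=\max\{r,1/s\}>1$. Then $l<\Lambda(R)$. The interval $[s,r]$ contains $[R/2,R]$ or $[1/R,2/R]$, so $\log\rho(r)-\log\rho(s)\ge2\Lambda(R)\log2\ge l$.

\emph{Step 3: a uniformly continuous function.} Let $q(s,r)=\min\{s,2(s-\gamma(r))_+\}$, and define
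\[
V_0(x,\tau)=\sup\big\{e^{|w|}\rho\big(q(\|w(x)\|,\|w\|)\big):\ w\mbox{ is admissible from }\tau\big\}.
\]
A term is nonzero only if $\|w(x)\|>\gamma(\|w\|)$. In that case $\|w(x)\|\le\beta(\|x\|,|w|)$ by \eqref{paths}. Note that $\beta(r,0)\ge r$. The empty path, and \eqref{rho} with $r=2\beta(\|x\|,0)$, give
\[
\psi_1(\|x\|):=\rho(\|x\|)\le V_0(x,\tau)\le\rho(2\beta(\|x\|,0))=:\psi_2(\|x\|).
\]
By \eqref{rho}, a term with $\|w(x)\|\le\|x\|/2$ does not exceed the term of the empty path. So for $x\ne0$ the supremum can be restricted to paths with
\begin{equation}\label{relevant}
\|w(x)\|>\max\{\gamma(\|w\|),\ \|x\|/2\}.
\end{equation}
If $\|x\|$ ranges over a compact subset of $(0,\infty)$, then $|w|$ and $\|w\|$ are bounded for these paths. By Step~1 and the bound $\psi_2$ near the origin, $V_0(\cdot,\tau)$ is uniformly continuous on bounded sets, uniformly in $\tau$.

Let a move with input $\xi$, length $l$ and increment $\iota$ take $x$ to $x'$. Let $\tau,\tau'\in[0,\bar\mu]$ satisfy $\tau'\ge\tau+\iota$. We claim that
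\begin{equation}\label{DPP}
V_0(x',\tau')\le e^{-l}V_0(x,\tau)
\end{equation}
if $\|x'\|\ge4\gamma(\|\xi\|)$. This is trivial for $x'=0$. Otherwise let $w$ be admissible from $\tau'$ and satisfy \eqref{relevant} at $x'$. Putting the move in front of $w$ gives a path admissible from $\tau$, with the same endpoint and with length $|w|+l$. The value of $q$ is unchanged, because $\|w(x')\|\ge2\gamma(\|\xi\|)$. This proves the claim.

Put $\chi_0(r)=\psi_1^{-1}\big(e\,\psi_2(5\gamma(r))\big)\ge5\gamma(r)$. Let $x\ne0$ and $\|x\|\ge\chi_0(\|\xi\|)$. Then \eqref{DPP} holds for all sufficiently short flows. It also holds for all jumps, since $\|x'\|<4\gamma(\|\xi\|)$ implies $V_0(x',\tau')\le e^{-1}\psi_1(\|x\|)$.

\emph{Step 4: smoothing.} The function $V_0$ is nonincreasing in each $\tau_k$, hence Lebesgue measurable in $\tau$. For $\tau\in J:=\prod_k(-\eps,\mu_k+\eps)$ put
\[
V(x,\tau)=\eps^{-m}\int_{[\eps,2\eps]^m}V_0(x,\tau+s)\,ds .
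\]
This function is jointly uniformly continuous on bounded sets and has the bounds $\psi_1,\psi_2$. It inherits \eqref{DPP} for $\tau,\tau'\in J$, since the condition $\tau'\ge\tau+\iota$ is translation invariant.

Every $v\in\mathcal V$ satisfies $v\ge b$. So $V$ satisfies the hypotheses of Theorem~\ref{th:approx} with $\varphi(s)=s$ and $\chi=\psi_2\circ\chi_0$. Apply that theorem with $\sigma(s)=s/10$ and $J_0=\prod_k(-\eps/2,\mu_k+\eps/2)$, and put $W(0,\tau)=0$. Then $0.9\,V\le W\le1.1\,V$. By Lemma~\ref{le:lie} and \eqref{DPP}, $W$ has the required properties with $c=1/2$ and gain $3\chi$.
\end{proof}

\begin{Cor}\label{cor:critical}
Assume (Q), and let there be one jump map. The infimum of the $\theta>0$ for which \eqref{sys} is uniformly ISS over $\mathcal S_\theta$ equals the infimum of the $\theta>0$ for which the rule $(1,-1/\theta,1)$ has an analytic timer-dependent Lyapunov function.
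\end{Cor}

\begin{proof}
For $0<\eps<1$, a sequence obeying $(1,-1/\theta,1+\eps)$ has gaps at least $(1-\eps)\theta$. Uniform and strong uniform ISS coincide under this rule. Apply Theorem~\ref{th:converse}.
\end{proof}

\begin{example}
On $X=U=L^2(0,1)$, with Dirichlet boundary conditions, consider
\[
x_t=x_{ss}+h(x)+u,\qquad x(t_k)=j(x^-(t_k))+u^-(t_k).
\]
Here $h,j:\R\to\R$ are Lipschitz, vanish at zero and act pointwise. Condition (Q) holds with $P=I$, so Corollary~\ref{cor:critical} applies. The critical dwell time is therefore determined by real-analytic functions, although the map $x\mapsto h(x)$ is not Fr\'echet differentiable on $L^2(0,1)$ unless $h$ is linear.
\end{example}

\subsection{Relation to the linear part}

We complement these results by showing that (Q) cannot be weakened. For quadratic functions the next statement is immediate; compare \cite{MS23}.

\begin{Prop}\label{pr:nec}
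Let $V:X\to\R_+$ satisfy \eqref{coercive} and be $C^2$ on $X\setminus\{0\}$. Suppose that $\ip{\nabla V(x)}{Ax}$, $x\in D(A)$, is bounded above near each point of $X\setminus\{0\}$. Then (Q) holds.
\end{Prop}

\begin{proof}
The function $Z=(V-\psi_1(1)/2)_+^3$ is $C^2$ and vanishes near $0$. For some $c>0$ it is at least $2c$ on the unit sphere. We use Stegall's principle \cite{Ste78}: a continuous function which is bounded below on a closed ball of a Hilbert space attains its minimum there after an arbitrarily small linear perturbation. So for some $p$ with $\|p\|<c$, the function $Z-c\|\cdot\|^2-\ip{p}{\cdot}$ attains its minimum on the closed unit ball. It vanishes at $0$ and is positive on the sphere. Hence the minimum is interior, and $\nabla^2Z\ge2cI$ there.

Choose $x_0\in D(A)$ close to this point, and put
\[
G(h)=Z(x_0+h)+Z(x_0-h)-2Z(x_0).
\]
On a small ball $\|h\|\le r$, the Hessian of $G$ is bounded and at least $cI$, so $G(h)\ge c\|h\|^2/2$. On this ball $\ip{\nabla G(h)}{Ah}$ is bounded above for $h\in D(A)$, because $\pm Ah=A(x_0\pm h)-Ax_0$.

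Compose $G$ with a smooth nondecreasing function which is the identity near $0$ and constant on $[cr^2/4,\infty)$. Extend the result by this constant outside the ball. We obtain $\widetilde G\in C^2(X)$ and $C>0$ such that $\|\nabla^2\widetilde G\|\le C$ everywhere, $\nabla^2\widetilde G\ge cI$ near $0$, and $\ip{\nabla\widetilde G(h)}{Ah}\le C$ on $D(A)$.

Let $h_1,\dots,h_n\in D(A)$ be unit vectors and $(\lambda_j)$ a probability vector. Put $Y=s\sum_j\sqrt{\lambda_j}\,\gamma_jh_j$ with independent standard Gaussian variables $\gamma_j$. Then $\mathbb E\|Y\|^2=s^2$. By Chebyshev's inequality there is $s>0$, independent of the $h_j$ and $\lambda_j$, for which $\bar P=\mathbb E\nabla^2\widetilde G(Y)$ lies in
\[
\mathcal C=\{P=P^*:\ \tfrac c2I\le P\le CI\}.
\]
Gaussian integration by parts gives
\[
s^2\sum_j\lambda_j\ip{\bar PAh_j}{h_j}=\mathbb E\ip{\nabla\widetilde G(Y)}{AY}\le C .
\]
The set $\mathcal C$ is convex and compact in the weak operator topology. By the minimax theorem, some $P\in\mathcal C$ satisfies $\ip{PAh_j}{h_j}\le C/s^2$ for all $j$. By compactness, one $P\in\mathcal C$ does so for all unit vectors of $D(A)$. This gives (Q).
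\end{proof}

Proposition~\ref{pr:nec} applies to every ISS-Lyapunov function which is $C^2$ outside the origin. It also applies to $W(\cdot,\tau)$ for a timer-dependent $W$.

\begin{Cor}\label{cor:iff}
For the system $\dot x=Ax+f(x,u)$ without impulses, the following are equivalent.
\begin{itemize}
\item[(a)] The system is ISS and (Q) holds.
\item[(b)] There is an analytic exponential ISS-Lyapunov function with $c>0$.
\item[(c)] There is an exponential ISS-Lyapunov function with $c>0$ which is $C^2$ on $X\setminus\{0\}$.
\end{itemize}
The same equivalence holds for \eqref{sys} if in (a) we require strong uniform ISS over all impulse sequences, and in (b) and (c) we require $c,d>0$.
\end{Cor}

\begin{proof}
The rules $(2,0,\mu)$ and $(0,0,\mu)$ admit the same sequences for $\mu=3/2$ as for $\mu=1$. So under (a), Theorem~\ref{th:converse}(ii) applies. Here $\mathcal V=\{0\}$, and by Lemma~\ref{le:lie} the function $W(\cdot,0)$ satisfies (b) after doubling the gain. Clearly (b) implies (c). Under (c), stability follows as in Theorem~\ref{th:converse}(i), and (Q) follows from Proposition~\ref{pr:nec}.
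\end{proof}

\section{Interconnected impulsive systems}\label{sec:net}

Let $X=X_1\times\dots\times X_n$ be a product of separable Hilbert spaces. Consider
\begin{equation}\label{net}
\left\{\begin{array}{ll}
\dot x_k=A_kx_k+f_k(x,u),&t\notin T_k,\\
x_k=\hat g_k(x^-,u^-),&t\in T_k,
\end{array}\right.\qquad k=1,\dots,n.
\end{equation}
We assume that $f_k$ and $\hat g_k$ have the regularity required in Section~\ref{sec:prelim} and that each $A_k$ satisfies (Q). Then $\operatorname{diag}(A_k)$ satisfies (Q).

If all $T_k$ coincide, the small-gain design of \cite{DM13} produces an ISS-Lyapunov function of the form $\max_k\sigma_k^{-1}(V_k(x_k))$ with $\sigma_k\in\Kinf$. It is in general not differentiable. It is uniformly continuous on bounded sets whenever the $V_k$ are. In that case Corollary~\ref{cor:dwell} replaces it by an analytic function which certifies the same fixed dwell time.

For different sequences $T_k$, sufficient conditions were given in \cite{DF16}. We obtain a condition which is also necessary, up to a margin in the chatter bounds. Let $\mathcal I$ be the set of nonempty subsets of $\{1,\dots,n\}$. For $I\in\mathcal I$, let $g_I$ apply $\hat g_k$ to the components $k\in I$ and leave the others unchanged. Then \eqref{net} has the form \eqref{sys}. With $(a_I)_k=1$ for $k\in I$, $(a_I)_k=0$ otherwise, and $b_k=-1/\theta_k$, the rule $(a,b,\mu)$ reads
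\begin{equation}\label{ADTnet}
\#\big(T_k\cap(s,t]\big)\le\mu_k+\frac{t-s}{\theta_k},\qquad k=1,\dots,n .
\end{equation}

\begin{Cor}
If \eqref{net} has an analytic timer-dependent Lyapunov function for the rule \eqref{ADTnet}, then it is uniformly ISS under \eqref{ADTnet}. Conversely, such a function exists if \eqref{net} is uniformly ISS under \eqref{ADTnet} with some chatter bounds $\mu_k'>\mu_k$.
\end{Cor}

\begin{proof}
Under \eqref{ADTnet} the number of impulses grows at most linearly, so uniform ISS is strong. Apply Theorem~\ref{th:converse}.
\end{proof}

\section{Concluding remarks and open questions}\label{sec:end}

For semilinear systems on separable Hilbert spaces which satisfy (Q), real-analytic Lyapunov functions certify the same fixed dwell times as those which are uniformly continuous on bounded sets. With timers they characterize strong uniform ISS, up to an arbitrarily small margin in the chatter bounds. Condition (Q) is necessary for this, and it involves neither the nonlinearity nor the jumps.

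We do not know whether the margin in Theorem~\ref{th:converse} can be removed, or whether Theorem~\ref{th:replace} holds for functions which are only continuous. Boundary inputs and nonlinearities defined only on interpolation spaces are not covered. They would require control of the gradient in Proposition~\ref{pr:barrier} in a stronger norm.

\begin{thebibliography}{99}

\bibitem{AE18} A.~A. Ahmadi and B.~El Khadir, A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function, Systems Control Lett., 121 (2018).

\bibitem{ABT24} S.~Ahmed, P.~Bachmann and S.~Trenn, Lyapunov characterization for ISS of impulsive switched systems, arXiv:2410.22521.

\bibitem{AFK12} D.~Azagra, R.~Fry and L.~Keener, Real analytic approximation of Lipschitz functions on Hilbert space and other Banach spaces, J. Funct. Anal., 262 (2012).

\bibitem{BM26} P.~Bachmann and A.~Mironchenko, Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems, arXiv:2611.12601.

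\bibitem{BFP26} C.~Briat, F.~Ferrante and C.~Prieur, Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: non-coercive and coercive stability conditions, arXiv:2607.17260.

\bibitem{CT09} C.~Cai and A.~R. Teel, Characterizations of input-to-state stability for hybrid systems, Systems Control Lett., 58 (2009).

\bibitem{CTG08} C.~Cai, A.~R. Teel and R.~Goebel, Smooth Lyapunov functions for hybrid systems, Part II, IEEE Trans. Automat. Control, 53 (2008).

\bibitem{CL90} M.~G. Crandall and P.-L. Lions, Viscosity solutions of Hamilton--Jacobi equations in infinite dimensions IV, J. Funct. Anal., 90 (1990).

\bibitem{DF16} S.~Dashkovskiy and P.~Feketa, Input-to-state stability of impulsive systems with different jump maps, arXiv:1605.08632.

\bibitem{DM13} S.~Dashkovskiy and A.~Mironchenko, Input-to-state stability of nonlinear impulsive systems, SIAM J. Control Optim., 51 (2013); arXiv:1212.5481.

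\bibitem{HLT08} J.~P. Hespanha, D.~Liberzon and A.~R. Teel, Lyapunov conditions for input-to-state stability of impulsive systems, Automatica, 44 (2008).

\bibitem{Kat51} M.~Kat\v etov, On real-valued functions in topological spaces, Fund. Math., 38 (1951).

\bibitem{Kur54} J.~Kurzweil, On approximation in real Banach spaces, Studia Math., 14 (1954).

\bibitem{Kur56} J.~Kurzweil, On the inversion of Lyapunov's second theorem on stability of motion, Czechoslovak Math. J., 6 (1956).

\bibitem{LL86} J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math., 55 (1986).

\bibitem{LSW96} Y.~Lin, E.~D. Sontag and Y.~Wang, A smooth converse Lyapunov theorem for robust stability, SIAM J. Control Optim., 34 (1996).

\bibitem{MH20} J.~L. Mancilla-Aguilar and H.~Haimovich, Uniform input-to-state stability for switched and time-varying impulsive systems, arXiv:1904.03440.

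\bibitem{MS23} A.~Mironchenko and F.~L. Schwenninger, Coercive quadratic converse ISS Lyapunov theorems for linear analytic systems, arXiv:2303.15093.

\bibitem{MW18} A.~Mironchenko and F.~Wirth, Lyapunov characterization of input-to-state stability for semilinear control systems over Banach spaces, Systems Control Lett., 119 (2018); arXiv:1708.07953.

\bibitem{SW95} E.~D. Sontag and Y.~Wang, On characterizations of the input-to-state stability property, Systems Control Lett., 24 (1995).

\bibitem{Ste78} C.~Stegall, Optimization of functions on certain subsets of Banach spaces, Math. Ann., 236 (1978).

\bibitem{Ton52} H.~Tong, Some characterizations of normal and perfectly normal spaces, Duke Math. J., 19 (1952).

\bibitem{Whi34} H.~Whitney, Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc., 36 (1934).

\end{thebibliography}

\end{document}
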